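\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thermal}[1]{\left\langle#1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Poincar\'e approach to replica symmetric marginals\\ in the high-temperature Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof that, in the high-temperature Sherrington-Kirkpatrick model with Gaussian disorder and non-zero external field, the marginal of a fixed spin is close in total variation to a suitably coupled copy of the replica-symmetric cavity law. Mordecki, Rahman and S\'aenz bound the mean squared distance by $O(N^{-1/8})$ for $\beta<1/4$, in a normalisation where the zero-field critical point is $\beta=1/2$. We recover Talagrand's rate $O(N^{-1})$, with an explicit constant, for every $\beta<1/2$. The proof applies the Gaussian Poincar\'e inequality twice to one row of the disorder and closes with a contraction estimate. It needs no replicas, no interpolation, no stochastic calculus and no previous result on spin glasses.
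\end{abstract}


\section{Introduction}\label{sec:intro}

The cavity method predicts that a spin in a mean-field spin glass at high temperature feels the rest of the system through a single Gaussian field \cite{MPV}. For the Sherrington-Kirkpatrick (SK) model with external field $h\neq0$, Mordecki, Rahman and S\'aenz \cite[Theorem 1]{MRS} formulate this as a bound of order $N^{-1/8}$ on the mean squared total variation distance between a one-spin marginal and the predicted law, for $\beta<1/4$. We use their normalisation throughout, so the usual inverse temperature is $2\beta$. Their argument combines the log-Sobolev inequality of \cite{BB}, a Cholesky coupling of the cavity fields of many replicas, and estimates on Hellinger integrals.

As they point out, the statement goes back to Talagrand, who obtains the rate $N^{-1}$ in the same range \cite[Sections 1.4 and 1.7]{Tal}. That proof has two stages. Lata{\l}a's interpolation with coupled replicas first gives concentration of the overlap. A separate argument then turns this into a Gaussian approximation of the cavity field under the Gibbs measure. Chatterjee \cite{ChaStein} reaches the limit law by Stein's method, again starting from overlap concentration. Kusuoka and Nakajima have recently extended the first stage to a region containing $\beta<1/2$ \cite{KN1}, and then to the strict de Almeida-Thouless region \cite{KN2}.

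The approach closest to ours is that of Adhikari, Brennecke, von Soosten and Yau \cite{ABSY}, who start from decay of correlations instead of overlaps. For $4\beta^2<\log2$, they bound two- and three-point functions by conditioning on spins and using It\^o calculus. They deduce the cavity equations, and a mean square bound of order $N^{-1/2}$ for the distance between $N^{-1}\sum_j\thermal{\sigma_j}^2$ and its limit.

The purpose of this paper is to give a simpler proof. We show that, for $\beta<1/2$, $h\neq0$ and an explicit coupling, the mean squared distance is at most $100/(q(1-4\beta^2)^3N)$, where $q$ is the replica-symmetric fixed point. The simplification comes from never studying the law of the overlap or of the cavity field under the Gibbs measure. The exact effective field on a spin, minus $h$, is an odd function of the couplings of that spin. Its gradient is almost constant, so the Poincar\'e inequality makes it almost linear, and a linear function of the couplings is exactly Gaussian. The estimate that controls this gradient also identifies the variance. Thus one short induction supplies what both stages of the classical proof provide.

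Several of the ideas have precedents. The conditioning identity behind Lemma \ref{lem:cavity}(c), and its iteration over the spins, come from \cite[Section 3]{ABSY}. Closing this iteration by a sign reversal and the Poincar\'e inequality is done for long-range spin glasses in \cite[proof of Lemma 2.2]{LR1}, and a related argument appears in \cite{LR2}. We therefore claim no novelty for the mechanism of Proposition \ref{prop:stab}, which we prove in full. Deriving Gaussianity from an almost constant gradient is the principle of second order Poincar\'e inequalities \cite{ChaPoin}. Dividing a cavity field by its conditional standard deviation is a device used in \cite[Section 1.7]{Tal}. The averaging step in Lemma \ref{lem:variance} is a second-moment form of fluctuation averaging from random matrix theory \cite{EKYY}; compare also \cite[Lemma 1.4]{ChaStein}. Our contribution is the direct passage from Proposition \ref{prop:stab} to the marginal, at rate $N^{-1}$, in Lemmas \ref{lem:linear} and \ref{lem:variance}.

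The main limitation is that the induction treats all external fields alike. It gains nothing from a large $h$, and so does not cover the whole de Almeida-Thouless region.

\paragraph{Organisation of the paper.} Section \ref{sec:strategy} outlines the argument and states the inequality on which it rests. Section \ref{sec:sk} defines the model and proves the theorem. The induction is carried out in Appendix \ref{app:stab}. Appendix \ref{app:field}, which the proof does not need, shows that the coupling can also be built from the usual cavity field.


\section{Replica-symmetric marginals through the Poincar\'e inequality}\label{sec:strategy}

We measure distances between marginals with the convention of \cite{MRS}.

\begin{definition}
The total variation norm of a signed measure $\nu$ is $\|\nu\|_{\rm TV}=\sup_{|f|\leq1}\int f\,d\nu$, the supremum being over measurable real functions.
\end{definition}

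Two probability measures on $\{-1,1\}$ with means $a$ and $a'$ are then at distance $|a-a'|$. It is therefore enough to approximate one magnetisation, and we do so in three steps.

The first step is to show that the couplings of one spin move any other magnetisation by only $O(N^{-1/2})$. The second is to deduce that the effective field on that spin is almost linear in its couplings, and hence almost a Gaussian variable with a random variance. The third is to show that this variance nearly solves the replica-symmetric fixed point equation, which is a contraction.

The first two steps each use once the Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM}. If $g$ is a vector of independent $\mathcal N(0,s)$ variables and $f$ is continuously differentiable with bounded gradient, then
\begin{equation}\label{eq:poincare}
    \operatorname{Var}f(g)\leq s\sum_k\E\big[(\partial_kf(g))^2\big].
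\end{equation}


\section{The high-temperature Sherrington-Kirkpatrick model}\label{sec:sk}

\subsection{Setting and notation}

Let $J$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent centred Gaussian variables, of variance $1/N$ off the diagonal and $2/N$ on it. The Gibbs measure $\proba_N(\cdot\mid J)$ on $\{-1,1\}^N$ is proportional to $\exp H_N$, where
\begin{equation*}
    H_N(\sigma)=\beta\sum_{i,j=1}^NJ_{ij}\sigma_i\sigma_j+h\sum_{i=1}^N\sigma_i .
\end{equation*}
We write $\thermal{\cdot}$ for Gibbs averages and $m_j=\thermal{\sigma_j}$. Throughout, $0<\beta<1/2$ and $h\neq0$, and we set
\begin{equation*}
    b=2\beta<1,\qquad \eps=\frac{1}{\sqrt{(1-b^2)N}},\qquad g_{ij}=bJ_{ij}\quad(i\neq j),\qquad g_{ii}=0 .
\end{equation*}
Note that $1/N\leq\min(\eps,\eps^2)$. Up to a term independent of $\sigma$, the Hamiltonian equals $\sum_{i<j}g_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i$.

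We denote by $|\cdot|$ the Euclidean norm and by $\|X\|=(\E X^2)^{1/2}$ the $L^2$ norm over the disorder. Let $\E_i$ be integration over the row $g_i=(g_{ij})_{j\leq N}$, with the other couplings held fixed, and let $D_iX=X-\E_iX$. These operators are orthogonal projections in $L^2$. They commute, because $\E_i\E_j$ and $\E_j\E_i$ both integrate over all the couplings in rows $i$ and $j$.

For $s\in[0,1]$ and a standard Gaussian variable $Z$, put $T=\tanh(h+b\sqrt s\,Z)$ and $F(s)=\E T^2$. For $s>0$, integration by parts in $Z$ gives $F'(s)=b^2\,\E[(1-T^2)(1-3T^2)]$. The integrand lies in $[-1/3,1]$, so
\begin{equation}\label{eq:contraction}
    |F(s)-F(s')|\leq b^2|s-s'|\qquad(s,s'\in[0,1]).
\end{equation}
Hence the replica-symmetric equation $q=F(q)$ has exactly one solution in $[0,1]$. It is positive because $F(0)=\tanh^2h>0$.


\subsection{Cavity decomposition and stability}

We need subsystems in arbitrary external fields. For $A\subseteq[N]$ and $x\in\R^N$, define
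\begin{equation*}
    \Phi_A(x)=\log\sum_{\sigma\in\{-1,1\}^A}\exp\Big\{\sum_{j,k\in A,\ j<k}g_{jk}\sigma_j\sigma_k+\sum_{j\in A}x_j\sigma_j\Big\},
    \qquad m_j^A(x)=\partial_j\Phi_A(x).
\end{equation*}
These functions depend only on the couplings and fields inside $A$. For $j\in A$, the quantity $m_j^A$ is the magnetisation of spin $j$ in the subsystem, and $\partial_jm_j^A=1-(m_j^A)^2\in[0,1]$. With $\hh=(h,\dots,h)$ we have $m_j=m_j^{[N]}(\hh)$.

\begin{lemma}\label{lem:cavity}
Let $i,j\in A$ be distinct and let $B=A\setminus\{i\}$. For every $x\in\R^N$:
\begin{enumerate}
    \item[(a)] $m_i^A(x)=\tanh\big(x_i+\frac12[\Phi_B(x+g_i)-\Phi_B(x-g_i)]\big)$;
    \item[(b)] $m_j^A(x)$ lies between $m_j^B(x+g_i)$ and $m_j^B(x-g_i)$;
    \item[(c)] $|\partial_im_j^A(x)|\leq\frac12\,|m_j^B(x+g_i)-m_j^B(x-g_i)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Separating the two values of $\sigma_i$ gives
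\begin{equation*}
    \Phi_A(x)=\log\big(e^{x_i+\Phi_B(x+g_i)}+e^{-x_i+\Phi_B(x-g_i)}\big).
\end{equation*}
Differentiate in $x_i$ to get (a), and in $x_j$ to get (b). For (c), differentiate (a) in $x_j$ and use $\partial_im_j^A=\partial_jm_i^A$ and $|\tanh'|\leq1$.
\end{proof}

The next proposition says that the field created by an additional spin hardly moves a magnetisation.

\begin{proposition}\label{prop:stab}
Assume that $\beta<1/2$. For all $A\subset[N]$, $j\in A$, $i\in[N]\setminus A$ and deterministic $x\in\R^N$,
\begin{equation*}
    \big\|D_i\,m_j^A(x+g_i)\big\|\leq\eps .
\end{equation*}
\end{proposition}

Its proof, a short induction on $|A|$, is in Appendix \ref{app:stab}.


\subsection{Convergence of marginals}

Fix $i\in[N]$, and let $\proba_{N,i}(\cdot\mid J)$ be the law of $\sigma_i$ under the Gibbs measure. The cavity law driven by a standard Gaussian variable $z$ is
\begin{equation*}
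    \mu_z(\sigma)=\frac{\exp\{(2\beta\sqrt q\,z+h)\sigma\}}{2\cosh(2\beta\sqrt q\,z+h)},\qquad\sigma\in\{-1,1\}.
\end{equation*}

\begin{theorem}\label{thm:main}
Assume that $0<\beta<1/2$ and $h\neq0$. For every $N\geq1$ and $i\in[N]$ there is a standard Gaussian variable $z$, which is a function of $J$, such that
\begin{equation*}
    \E\|\proba_{N,i}(\cdot\mid J)-\mu_z\|_{\rm TV}^2\leq\frac CN,
    \qquad\text{where}\quad C=\frac{100}{q\,(1-4\beta^2)^3}.
\end{equation*}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 1]{MRS}. Both measures are random, so a coupling of $z$ with the disorder is part of the assertion; in \cite{MRS} it is the subject of Section 3.4.1. To use the same $z$ for all $N$, draw $z$ first and then draw each disorder matrix from its conditional law given $z$.
\end{remark}

The convergence of local observables in \cite[Corollary 1]{MRS} follows, with a rate.

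\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, let $\sigma^{(1)},\sigma^{(2)}$ be independent samples from $\proba_N(\cdot\mid J)$. For every $f:\{-1,1\}^2\to[-1,1]$ and $i\in[N]$,
\begin{equation*}
    \Big|\E\big\langle f(\sigma_i^{(1)},\sigma_i^{(2)})\big\rangle-\E\int f\,d\mu_z^{\otimes2}\Big|\leq2\sqrt{C/N}.
\end{equation*}
\end{corollary}

\begin{proof}
Probability measures satisfy $\|\nu^{\otimes2}-\mu^{\otimes2}\|_{\rm TV}\leq2\|\nu-\mu\|_{\rm TV}$. Now apply the Cauchy-Schwarz inequality and the theorem.
\end{proof}


\subsection{Proof of Theorem \ref{thm:main}}

The distance never exceeds $2$, so the case $N=1$ is trivial. Let $N\geq2$.

\subsubsection{Coupling of the Gaussian field}\label{sec:coupling}

Let $B=[N]\setminus\{i\}$. For $j\in B$, define
\begin{equation*}
    m_j^\pm=m_j^B(\hh\pm g_i),\qquad u_j=\E_im_j^+=\E_im_j^-,
\end{equation*}
where the two averages agree because $g_i$ is symmetric. The same symmetry and Proposition \ref{prop:stab} give
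\begin{equation}\label{eq:pm}
    \|m_j^\pm-u_j\|\leq\eps .
\end{equation}
Put $u_i=0$ and
\begin{equation*}
    S=\frac{|u|^2}{N}\in[0,1],\qquad z=\frac{g_i\cdot u}{b\sqrt S}.
\end{equation*}
On the event $u=0$, take instead $z=\sqrt N J_{ij}$ for some fixed $j\in B$. In both cases $g_i\cdot u=b\sqrt S\,z$. Since $u$ does not depend on $g_i$, the variable $z$ is standard Gaussian conditionally on the couplings outside row $i$. In particular, it is standard Gaussian and independent of $S$.

\subsubsection{Proof of the theorem}

\begin{lemma}\label{lem:linear}
We have $\|m_i-\tanh(h+b\sqrt S\,z)\|\leq\eps$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:cavity}(a), $m_i=\tanh(h+b\sqrt S\,z+W)$, where
\begin{equation*}
    W=\tfrac12\big[\Phi_B(\hh+g_i)-\Phi_B(\hh-g_i)\big]-g_i\cdot u .
\end{equation*}
This is an odd function of $g_i$, so $\E_iW=0$. Apply \eqref{eq:poincare} to $g_i$, average over the other couplings, and use \eqref{eq:pm}:
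\begin{equation*}
    \|W\|^2\leq\frac{b^2}{N}\sum_{j\in B}\Big\|\frac{m_j^++m_j^-}{2}-u_j\Big\|^2\leq\eps^2 .
\end{equation*}
The claim follows since $\tanh$ is $1$-Lipschitz.
\end{proof}

\begin{lemma}\label{lem:variance}
We have $\|S-q\|\leq9\eps/(1-b^2)$.
\end{lemma}

\begin{proof}
For $j\neq i$, Lemma \ref{lem:cavity}(b) gives $(m_j-u_j)^2\leq(m_j^+-u_j)^2+(m_j^--u_j)^2$. Also $|m_j+u_j|\leq2$ and $D_i(u_j^2)=0$. Hence, by \eqref{eq:pm},
\begin{equation}\label{eq:influence}
    \|D_i(m_j^2)\|\leq\|m_j^2-u_j^2\|\leq\sqrt8\,\eps .
\end{equation}
As $i$ was arbitrary, $\|D_k(m_j^2)\|\leq\sqrt8\,\eps$ for all $k\neq j$. We now bound the three terms of
\begin{equation*}
    S-q=\frac1N\sum_{j=1}^N(u_j^2-m_j^2)+\frac1N\sum_{j=1}^ND_j(m_j^2)+\frac1N\sum_{j=1}^N\big(\E_j(m_j^2)-q\big).
\end{equation*}

By \eqref{eq:influence}, the first has norm at most $1/N+\sqrt8\,\eps\leq4\eps$.

For the second, let $j\neq k$. Since $D_j$ and $D_k$ are self-adjoint and commute, we can exchange them and apply the Cauchy-Schwarz inequality:
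\begin{equation*}
    \E\big[D_j(m_j^2)\,D_k(m_k^2)\big]=\E\big[D_k(m_j^2)\,D_j(m_k^2)\big]\leq8\eps^2 .
\end{equation*}
For $j=k$ the left side is at most $1$. So the second term has norm at most $(1/N+8\eps^2)^{1/2}\leq3\eps$.

The summands of the third term all have the same law, by symmetry between sites. Since $\E_i\tanh^2(h+b\sqrt S\,z)=F(S)$, Lemma \ref{lem:linear} gives $\|\E_i(m_i^2)-F(S)\|\leq2\eps$. By \eqref{eq:contraction} and $q=F(q)$, the third term therefore has norm at most $2\eps+b^2\|S-q\|$.

Altogether $\|S-q\|\leq9\eps+b^2\|S-q\|$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The total variation distance equals $|m_i-\tanh(h+b\sqrt q\,z)|$. By Lemma \ref{lem:linear}, the independence of $z$ and $S$, and Lemma \ref{lem:variance},
\begin{equation*}
    \|m_i-\tanh(h+b\sqrt q\,z)\|\leq\eps+\|\sqrt S-\sqrt q\|\leq\eps+\frac{\|S-q\|}{\sqrt q}\leq\frac{10\,\eps}{(1-b^2)\sqrt q}.
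\end{equation*}
The square of the right side is $C/N$.
\end{proof}


\appendix

\section{Proof of Proposition \ref{prop:stab}}\label{app:stab}

Keep $N$ fixed and argue by induction on $|A|$, for all $i$, $j$ and $x$ at once. Let $k\in A\setminus\{j\}$ and let $y\in\R^N$ be deterministic. Since $g_k$ is symmetric, the two variables $m_j^{A\setminus\{k\}}(y\pm g_k)$ have the same $\E_k$-average. By the induction hypothesis and the same symmetry, each is within $\eps$ of that average in $L^2$. Lemma \ref{lem:cavity}(c) then gives
\begin{equation}\label{eq:twopoint}
    \|\partial_km_j^A(y)\|\leq\eps\qquad(k\in A\setminus\{j\}).
\end{equation}
If $|A|=1$ there is no such $k$ and no hypothesis is used, so the argument includes the base case.

As $i\notin A$, the row $g_i$ is independent of the couplings inside $A$. Conditioning on $g_i$ shows that \eqref{eq:twopoint} also holds for $y=x+g_i$. Apply \eqref{eq:poincare} to $g_i$, average over the other couplings, and bound the term $k=j$ by $1$:
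\begin{equation*}
    \|D_i\,m_j^A(x+g_i)\|^2\leq\frac{b^2}{N}\sum_{k\in A}\|\partial_km_j^A(x+g_i)\|^2\leq\frac1N+b^2\eps^2=\eps^2 .
\end{equation*}
This closes the induction. \qed


\section{Comparison with the usual cavity field}\label{app:field}

Keep the notation of Section \ref{sec:coupling}. It is customary to build the Gaussian field from the unperturbed cavity magnetisations $v_j=m_j^B(\hh)$, with $v_i=0$. Define $S'$ and $z'$ from $v$ as $S$ and $z$ were defined from $u$. Then $z'$ is standard Gaussian and independent of $S'$.

\begin{lemma}
Let $0<\beta<1/2$, $h\neq0$ and $N\geq2$. The bound of Theorem \ref{thm:main} holds with $z'$ in place of $z$ and $2C$ in place of $C$.
\end{lemma}

\begin{proof}
For $j,k\in B$ we have $\partial_k^2m_j^B=\partial_j(1-(m_k^B)^2)=-2m_k^B\,\partial_km_j^B$. The heat equation thus gives
\begin{equation*}
    u_j-v_j=-\frac{b^2}{N}\int_0^1\sum_{k\in B}\E_i\big[(m_k^B\,\partial_km_j^B)(\hh+\sqrt t\,g_i)\big]\,dt .
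\end{equation*}
Applying \eqref{eq:twopoint} conditionally on $g_i$, we get $\|u_j-v_j\|\leq1/N+\eps\leq2\eps$. Hence $\|g_i\cdot(u-v)\|\leq2\eps$ and $\|\sqrt S-\sqrt{S'}\|\leq2\eps$. Since $g_i\cdot v=b\sqrt{S'}z'$, Lemmas \ref{lem:linear} and \ref{lem:variance} yield
\begin{equation*}
    \|m_i-\tanh(h+b\sqrt q\,z')\|\leq3\eps+\|\sqrt{S'}-\sqrt q\|\leq5\eps+\frac{\|S-q\|}{\sqrt q}\leq\frac{14\,\eps}{(1-b^2)\sqrt q}.
\end{equation*}
The square of the right side is at most $2C/N$.
\end{proof}


\end{document}
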